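# Prototype Geometry at Every Temperature: The Sharp Fixed-Gap Threshold and the Phases Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

The prototype objective for image–text embeddings is the logarithm of a Gaussian energy of pair midpoints. At a fixed modality gap, its optimal midpoint law is known to be uniform on one sphere when the temperature is high enough. We find the exact temperature at which this fails and describe what follows. In dimension $d\ge3$, for gaps of at least $16/(d+4)$, the optimum passes through an infinite ordered sequence of phases: an atom appears at the origin, opens into a new sphere, and the cycle repeats. We also prove that, at every gap and temperature, the squared norm of an optimal midpoint is less than $1+4/d$ times its mean, and that this constant is best possible. Consequently, scaled $k$-dimensional projections of the optimum are within $O(k/d)$ of a Gaussian in total variation, with no condition on the temperature.

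## 1 Introduction

A contrastive loss selects a geometry for its embeddings, and that geometry can depend on the temperature $\tau$. Anonymous (2027), cited below as [A], studies this selection for a multimodal version of the prototype loss of Dufumier et al. (2023).

The main result of [A], Theorem 5, has two parts. Without constraints, the optimal midpoint law is uniform on the unit sphere exactly when $1/\tau\le\alpha_c(d)$. At a fixed paired gap $4(1-R^2)$, it is uniform on the sphere of radius $R$ provided that $R^2/\tau\le\beta_c(d)$. The second condition is only sufficient, and the Gaussian limit in [A] depends on it. Neither part describes the optimum at lower temperatures.

**Contributions.**

- We replace $\beta_c(d)$ by the necessary and sufficient constant $\beta_1(d)$, which is strictly larger and does not depend on the gap (Section 3.2).
- For $d\ge3$ we determine the entire sequence of phases beyond the threshold, at every gap of at least $16/(d+4)$ and also in the unconstrained problem (Section 3.3).
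- We prove an optimal bound on the norm of a midpoint. It gives a quantitative Gaussian limit that is uniform in temperature and gap. We also sharpen the maximal-correlation bound on $R$ (Section 3.4).

All proofs are in the appendices.

## 2 Related Work

**Contrastive geometry.** Wang & Isola (2020) introduced the analysis by alignment and uniformity, and Betser et al. (2026) derived Gaussian marginals for InfoNCE. We start from the reduction in [A] of the prototype loss to an energy on the ball.

**Discrete energy minimizers.** Minimizing the Gaussian energy is the same as computing the cutoff rate of a Gaussian channel (McEliece & Rodemich, 1981; Saleh & Salz, 1987). Discreteness of the optimizer is a familiar phenomenon there and in the study of high Gaussian minima (Chakrabarty & Samorodnitsky, 2018), and we do not claim it as new. The zero-temperature profile in Theorem 3 is the classical maximizer of Rényi entropy of order two at fixed variance (Costa et al., 2003).

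**Support transitions.** The closest results concern peak-limited Gaussian channels. Dytso et al. (2020) bounded support sizes by counting zeros. For the scalar channel, Barletta & Dytso (2026) located all transitions at the origin, and Fan et al. (2026) proved that each one adds a point. The preprint [S] treats scalar Sibson information, whose order $1/2$ corresponds to the Gaussian energy on an interval. For vector Shannon capacity, [T] locates the transitions at the origin and certifies their direction individually for 34 planar transitions.

Our fixed-gap problem is multidimensional, and its outer radius is free. We follow Fan et al. in continuing a stationary configuration and computing its crossing direction. Their sign computation uses translations of the line, which do not preserve radial measures. We replace it by a monotonicity formula for a pair of heat flows. The observation that a maximal zero count keeps zeros simple along a heat flow is used by Li (2026). Lemmas 3 and 4 are inspired by Markov's theorem on the motion of quadrature nodes.

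## 3 Population Analysis of the Prototype Objective

### 3.1 Preliminaries

Let $d\ge2$ and $\alpha=1/\tau$. A pair of embeddings $\hat z_I,\hat z_T\in\mathbb S^{d-1}$ has prototype $p=(\hat z_I+\hat z_T)/2$. If $p\sim\nu$, then
$$\mathcal L_{\rm prot}=\log I_\alpha[\nu],\qquad I_\alpha[\nu]=\iint e^{-\alpha\|p-p'\|^2}d\nu(p)\,d\nu(p').$$
The paired gap $\Delta_{\rm gap}=\mathbb E\|\hat z_I-\hat z_T\|^2$ determines $R^2:=\mathbb E\|p\|^2=1-\Delta_{\rm gap}/4$.

Every law on the closed unit ball is a prototype law, and $I_\alpha$ is positive on nonzero finite signed measures ([A], Lemmas 4 and 5). By compactness and strict convexity there is a unique optimal law $\nu_{\alpha,R}$ at each gap, and a unique unconstrained optimum $\nu_\alpha$. Uniqueness makes both rotation invariant.

Write $\sigma_R$ for the uniform law on the sphere of radius $R$, and $\Phi(t)=\int e^{tp_1}d\sigma_1(p)$. The constant $\alpha_c(d)$ is the positive root of $\Phi(2\alpha)=e^\alpha$, and $\beta_c(d)=(d+2-\sqrt{2(d+2)})/2$.

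### 3.2 The sharp threshold at a fixed gap

**Theorem 1 (Sharp threshold).** *For $d\ge2$, the equation*
$$(1+\beta)\Phi(2\beta)-\beta\Phi'(2\beta)=e^\beta$$
*has exactly one positive root $\beta_1(d)$. For every $0<R<1$,*
$$\nu_{\alpha,R}=\sigma_R\iff \alpha R^2\le\beta_1(d).$$
*Moreover, $\beta_c(d)<\beta_1(d)<\alpha_c(d)$ and $\alpha_c(d)-\beta_1(d)=O(\log d)$.*

For $d=512$ these three constants are roughly $241$, $413$ and $423$.

### 3.3 The phases beyond the threshold

Say that a law is in *phase $k$* if it is a mixture, with positive weights, of uniform laws on exactly $\lceil k/2\rceil$ centered spheres of positive radius, together with an atom at the origin if and only if $k$ is even.

**Theorem 2 (Prototype geometry at every temperature).** *Let $d\ge3$. There are sequences $0=\beta_0<\beta_1<\beta_2<\cdots$ and $0=\alpha_0<\alpha_1<\alpha_2<\cdots$, tending to infinity and depending only on $d$, with $\beta_1=\beta_1(d)$ and $\alpha_1=\alpha_c(d)$, such that the following hold.*

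1. ***Fixed gap.*** *If $16/(d+4)\le\Delta_{\rm gap}<4$, then $\nu_{\alpha,R}$ is in phase $k$ exactly when $\beta_{k-1}<\alpha R^2\le\beta_k$.*
2. ***No constraint.*** *The law $\nu_\alpha$ is in phase $k$ exactly when $\alpha_{k-1}<\alpha\le\alpha_k$.*

A zero midpoint means $\hat z_I=-\hat z_T$. So in every even phase, a positive fraction of matched pairs is exactly antipodal.

For $d=512$, item 1 covers gaps above $0.032$. The gaps measured in [A] after prototype training are $1.14$ and $1.17$. Usual temperatures give phase 1 in that dimension, but smaller dimensions can reach later phases. For instance, $\tau=0.01$ and gap $1.17$ give $\alpha R^2\approx71$, which exceeds $\alpha_c(64)\approx52.5$.

### 3.4 Gaussian geometry without a temperature condition

However many spheres there are, in high dimension most of the mass stays near radius $R$.

**Theorem 3 (Optimal norm bound).** *For all $d\ge2$, $\alpha>0$ and $0<R\le1$, every $p$ in the support of $\nu_{\alpha,R}$ satisfies*
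$$\|p\|^2<(1+4/d)R^2.$$
*The constant is best possible: if $R^2\le d/(d+4)$ and $\alpha\to\infty$, then $\nu_{\alpha,R}$ converges weakly to the law with density proportional to $((1+4/d)R^2-\|p\|^2)_+$. The unconstrained optimum has $\Delta_{\rm gap}<16/(d+4)$ at every temperature.*

**Theorem 4 (Uniform Gaussian approximation).** *For all $\alpha>0$, $0<R\le1$ and $1\le k\le d-4$, a prototype $p\sim\nu_{\alpha,R}$ satisfies*
$$d_{\rm TV}\Big(\tfrac{\sqrt d}{R}(p_1,\dots,p_k),\ \mathcal N(0,\mathrm{Id}_k)\Big)\le\frac{2(k+3)}{d-k-3}+\frac{11\sqrt k}{d}.$$

This removes the temperature hypothesis from the prototype limit in Theorem 6 of [A], and it allows any $k=o(d)$. It also applies to $\nu_\alpha$, which is optimal at its own gap.

Finally, let $(X_I,X_T)$ be the raw pair. Let $C:L_0^2(X_T)\to L_0^2(X_I)$ be conditional expectation on centered functions, and put $\rho_k=\inf\{\|C-A\|:\operatorname{rank}A<k\}$. These are the canonical correlations of the data, and $\rho_1=\rho_{\rm HGR}$.

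**Proposition 1 (Spectral bound on the radius).** *If encoders $\hat z_I=F_I(X_I)$ and $\hat z_T=F_T(X_T)$ realize $\nu_{\alpha,R}$ with $R>0$, at any temperature, then*
$$R^2\le\Big(\frac1d\sum_{k=1}^d\frac2{1+\rho_k}\Big)^{-1}\le\frac{1+\rho_{\rm HGR}}2.$$

## 4 Conclusion

The single-sphere geometry ends at an explicit temperature, while Gaussianity of projections in high dimension persists at all temperatures. We have not determined the order of the later phases for $d=2$ or for gaps in $(0,16/(d+4))$, although Theorems 1 and 3 cover both cases. As in [A], the optimization is over population laws, and we do not assert that a given data distribution admits encoders attaining the optimum.

## References

[A] Anonymous (2027). Uncovering the alignment and repelling tradeoff in CLIP: A path towards Gaussian geometry. ICLR 2027 submission.

[S] Universality of support transitions and counting laws for Sibson mutual information over the peak-constrained scalar Gaussian channel. arXiv:2612.13487.

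[T] The capacity-achieving input of peak-limited Gaussian channels: Certified transition maps and second-order transitions. arXiv:2612.20881.

L. Barletta and A. Dytso (2026). On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel. arXiv:2609.10039.

R. Betser, E. Gofer, M. Y. Levi and G. Gilboa (2026). InfoNCE induces Gaussian distribution. *ICLR*.

A. Chakrabarty and G. Samorodnitsky (2018). Asymptotic behaviour of high Gaussian minima. arXiv:1605.03064.

J. Costa, A. Hero and C. Vignat (2003). On solutions to multivariate maximum α-entropy problems. *EMMCVPR*.

P. Diaconis and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.

B. Dufumier, C. A. Barbano, R. Louiset, E. Duchesnay and P. Gori (2023). Integrating prior knowledge in contrastive learning with kernel. *ICML*.

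A. Dytso, S. Yagli, H. V. Poor and S. Shamai (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. arXiv:1901.03264.

L. Fan, J. Zou, J. Gao and J. Wang (2026). Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808.

S. Karlin (1968). *Total Positivity*. Stanford University Press.

L. Li (2026). Support asymptotics of the capacity-achieving input distribution for the Gaussian channel with peak and average power constraints via heat flow. arXiv:2612.25946.

R. J. McEliece and E. R. Rodemich (1981). The $R_0$ parameter for the Gaussian channel. *JPL TDA Progress Report* 42-65.

A. A. M. Saleh and J. Salz (1987). On the computational cutoff rate, $R_0$, for the peak-power-limited Gaussian channel. *IEEE Trans. Commun.* 35.

T. Wang and P. Isola (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

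## A Theoretical Setting

### A.1 Notation

Rescale by $x=\sqrt\alpha\,p$, and put $r=\|x\|$, $u=r^2$ and $n=d/2$. The energy becomes $I:=I_1$, the ball becomes $\{u\le\alpha\}$, and the second moment becomes $\beta=\alpha R^2$. We regard radial functions as functions of $u$. For them, a prime denotes $d/du$ and a subscript $r$ denotes the radial derivative.

Let $S_v$ be the uniform law on $\{u=v\}$. Its potential is
$$g(u,v)=\int e^{-\|x-y\|^2}dS_v(y)=e^{-u-v}\Phi(2\sqrt{uv})=e^{-u-v}\sum_{k\ge0}a_k(uv)^k,$$
where $a_k=\Gamma(n)/(k!\,\Gamma(n+k))$ ([A], Lemma 1). We use the Bessel equation $\Phi''+(d-1)\Phi'/t=\Phi$, the inequalities $0<\Phi'<\Phi\le e^{t^2/(2d)}$ for $t>0$, and the asymptotics $\Phi\sim\Phi'\sim C_dt^{-(d-1)/2}e^t$.

Set $d\Lambda=\pi^{-n}dx$, with radial part $\omega r^{d-1}dr$. Define
$$g_s(u,v)=s^{-n}g(u/s,v/s),\qquad P_s\phi(u)=\int g_s(u,\cdot)\,\phi\,d\Lambda.$$
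Then $P_s=e^{s\Delta/4}$ is the heat semigroup on radial functions. In particular, $P_s1=1$ and $P_su=u+ns$.

### A.2 Analytic tools

Zeros are counted on $[0,\infty)$, with multiplicity in the variable $u$. Let $X\subset[0,\infty)$ be a finite multiset. A *functional on $X$* is a linear combination of the evaluations $G\mapsto G^{(j)}(v)$, where $j$ is less than the multiplicity of $v$ in $X$. A function *vanishes on $X$* if all these evaluations are zero.

For a functional $\ell$ on $X$, put $\hat\ell(v)=\ell(g(\cdot,v))$. These functions form a space $\mathcal W(X)$, spanned by the corresponding derivatives $\partial_2^jg(\cdot,v)$. We have
$$\ell(\partial_2^jg(\cdot,v))=\hat\ell^{(j)}(v),\qquad \ell(P_1\phi)=\int\hat\ell\,\phi\,d\Lambda.\tag{1}$$
The next lemma is a form of classical total positivity (Karlin, 1968). We prove it because we need the endpoint $u=0$.

**Lemma 1 (Zero counts).**

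*(a) If $\ell\neq0$ is a functional on $Y$, then $\hat\ell$ has at most $|Y|-1$ zeros.*

*(b) Suppose the positive points of $Y$ have even multiplicity; $Y$ may be empty. Let $\phi\not\equiv0$ be real analytic, of polynomial growth, with $k$ sign changes on $(0,\infty)$. For $W\in\mathcal W(Y)$, the function $P_1\phi+W$ has at most $|Y|+k$ zeros.*

*Both statements also hold for $g_s$ and $P_s$.*

*Proof.* (a) The factor $e^{-u-v}$ acts on the evaluation data by invertible triangular maps, so it may be dropped. For $|X|=|Y|=m$, the Cauchy–Binet formula gives
$$\frac{\det\big[\sum_ka_k(x_iy_j)^k\big]}{\prod_{i<j}(x_j-x_i)(y_j-y_i)}=\sum_\lambda\Big(\prod_{i=1}^ma_{\lambda_i+m-i}\Big)s_\lambda(X)s_\lambda(Y).$$
The Schur polynomials $s_\lambda$ have nonnegative coefficients, and $s_\emptyset=1$. The right side is therefore positive, also when points coincide. So the confluent determinant is nonzero, and $\hat\ell$ cannot vanish on $X$.

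(b) Suppose the function vanishes on $X$ with $|X|=|Y|+k+1$. Choose $\ell\ne0$ on $X$ so that $\hat\ell$ vanishes on the multiset sum of $Y$ and the $k$ sign changes. By (a), these are all its zeros, so $\hat\ell\phi$ has constant sign. But (1) gives $0=\ell(P_1\phi+W)=\int\hat\ell\phi\,d\Lambda$, a contradiction.

The last assertion follows by scaling. ∎

## B The Sharp Threshold and the Norm Bound

### B.1 Proof of Theorem 1

Put $\chi(\beta)=e^{-\beta}[(1+\beta)\Phi(2\beta)-\beta\Phi'(2\beta)]$ and
$$F(u)=g(u,\beta)-g(\beta,\beta)+\lambda(u-\beta),\qquad\lambda=e^{-2\beta}(\Phi-\Phi')(2\beta)>0.$$
Then $F(\beta)=F'(\beta)=0$, $F(0)=e^{-\beta}(1-\chi(\beta))$, and $F\to+\infty$. By Lemma 1(b) with $Y=\{\beta,\beta\}$, $F$ has at most three zeros.

**The criterion.** Suppose $\chi(\beta)\le1$. If $F(0)=0$, all three zeros are accounted for. If $F(0)>0$, the number of zeros is even, hence two. Either way $F\ge0$. Every probability measure $\mu$ with second moment $\beta$ then satisfies
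$$I[\mu]-I[S_\beta]=2\int F\,d\mu+I[\mu-S_\beta]\ge0.$$
Suppose instead $\chi(\beta)>1$. Since $R<1$, the law $(1-t)S_{\beta/(1-t)}+tS_0$ is admissible for small $t>0$. Its energy has derivative $2F(0)<0$ at $t=0$. So the sphere is optimal exactly when $\chi(\beta)\le1$.

**The root.** Put $t=2\beta$, $Q=\Phi'/\Phi$ and $Q_0=t/(t+2d/3)$. The Bessel equation gives
$$\chi'(\beta)=e^{-\beta}(3\beta+d)\,\Phi(t)\,(Q-Q_0)(t)$$
and
$$(Q-Q_0)'+\Big(Q+Q_0+\frac{d-1}t\Big)(Q-Q_0)=\frac{(1+d/3)t-2d^2/9}{(t+2d/3)^2}.$$
After multiplication by a positive integrating factor, $Q-Q_0$ starts at zero, decreases, and then increases. Hence $\chi'$ is initially negative and changes sign at most once. Also $\chi(0)=1$ and $\chi(\alpha_c)>e^{-\alpha_c}\Phi(2\alpha_c)=1$. So $\chi=1$ has a unique positive root $\beta_1<\alpha_c$, and $\chi\le1$ exactly on $[0,\beta_1]$.

Lemma 12 of [A] shows that $g(\cdot,\beta_c)$ is convex on $[0,\beta_c]$. It is not affine there, so $F(0)>0$ when $\beta=\beta_c$. Thus $\beta_c<\beta_1$.

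**The asymptotics.** The convex function $\varphi(\beta)=\log\Phi(2\beta)-\beta$ satisfies
$$\varphi(d/4)\le-d/8,\qquad\varphi(\beta_1)\ge-\log(1+\beta_1),\qquad\varphi(\alpha_c)=0.$$
Since $d/4\le\beta_c<\beta_1$, convexity gives $\alpha_c-\beta_1\le(8\alpha_c/d)\log(1+\alpha_c)$. The cap $\{p_1\ge3/4\}$ has measure $e^{-O(d)}$, so $\varphi(\beta)\ge\beta/2-O(d)$. Hence $\alpha_c=O(d)$, which finishes the proof. ∎

### B.2 A penalized problem on the whole space

For $c>1$, minimize $I[\mu]+2\int(u-c)\,d\mu$ over finite positive measures on $\mathbb R^d$. Deleting mass outside $\{u\le c\}$ lowers the objective. On that ball, a measure of mass $M$ has objective at least $e^{-4c}M^2-2cM$. Compactness and strict convexity thus give a unique minimizer $\mu_c$, which is radial and weakly continuous in $c$. It is characterized by
$$F:=U+u-c\ge0,\qquad F=0\text{ on }\operatorname{supp}\mu_c,\tag{2}$$
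where $U(x)=\int e^{-\|x-y\|^2}d\mu_c(y)$.

Since $F$ is entire in $u$ and tends to $+\infty$, we can write
$$\mu_c=w_0S_0+\sum_{j=1}^Nw_jS_{u_j},\qquad0=u_0<u_1<\dots<u_N,$$
with $w_0\ge0$ and $w_j>0$ for $j\ge1$. Here $N\ge1$, since otherwise $w_0=c$, $F(0)=0$ and $F'(0)=1-c<0$. Let $M$ be the mass of $\mu_c$ and put $\beta(c)=M^{-1}\int u\,d\mu_c$.

**Lemma 2 (Outer radius).** *We have*
$$\beta(c)\le u_N<c-1\le(1+4/d)\beta(c).$$
*The map $c\mapsto\beta(c)$ is an increasing homeomorphism from $(1,\infty)$ onto $(0,\infty)$. The law $\mu_c/M$ uniquely minimizes $I$ among laws on $\mathbb R^d$ with second moment $\beta(c)$.*

*Proof.* The series of $e^uU$ has positive coefficients, so $U+U'>0$. At $u_N$, (2) gives $U=c-u_N$ and $U'=-1$. Hence $u_N<c-1$.

Let $D=\iint\|x-y\|^2e^{-\|x-y\|^2}d\mu_c\,d\mu_c$. Every support point is a minimum of $F$ in $\mathbb R^d$, so there $F=0$, $x\cdot\nabla F=0$ and $\Delta F\ge0$. Integrating these three relations against $\mu_c$ gives
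$$I[\mu_c]=M(c-\beta),\qquad D=2M\beta,\qquad D-nI[\mu_c]+nM\ge0.$$
Therefore $c-1\le(1+2/n)\beta$.

Comparing $\mu_c$ with measures of the same mass and second moment proves the last assertion. So $\beta(c)$ determines $\mu_c/M$. That law determines $M$ through $U'(u_N)=-1$, and then $c$ through $F(u_N)=0$. Thus $\beta(\cdot)$ is continuous and injective. The displayed bounds give its limits at $1$ and $\infty$. ∎

### B.3 Proof of Theorem 3

The bound is trivial if $R^2>d/(d+4)$. Otherwise choose $c$ with $\beta(c)=\alpha R^2$. Lemma 2 gives $u_N<(1+4/d)\alpha R^2\le\alpha$, so $\mu_c/M$ is admissible. Hence
$$\mu_c/M\text{ is the rescaled }\nu_{\alpha,R}\text{ whenever }\beta(c)=\alpha R^2\text{ and }R^2\le\tfrac d{d+4}.\tag{3}$$
This proves the bound.

For the limit, dilate $\mu_c/M$ to a law $\bar\mu$ with second moment $1$. Let $\phi$ be the density of $\bar\mu*\mathcal N(0,\mathrm{Id}/(4\beta))$, so that $\|\phi\|_2^2=(\beta/\pi)^nI_\beta[\bar\mu]$. The probability density $q=a(1+2/n-u)_+$ has second moment $1$, and so $\|q\|_2^2=2a/n$. Optimality of $\bar\mu$ and Young's inequality give $\|\phi\|_2\le\|q\|_2$. Also
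$$\int\phi q\,dx\ge a\int\phi\,(1+2/n-u)\,dx=a\Big(\frac2n-\frac d{4\beta}\Big).$$
Thus $\|\phi-q\|_2^2\le ad/(2\beta)\to0$, and $\bar\mu$ converges weakly to $q\,dx$. In particular,
$$N\to\infty\quad\text{as }c\to\infty.\tag{4}$$

Finally, $\nu_\alpha\ne\delta_0$, and its support meets the unit sphere, because otherwise a dilation would lower the energy. The norm bound gives $1<(1+4/d)R^2$, that is, $\Delta_{\rm gap}<16/(d+4)$. ∎

### B.4 Proof of Theorem 4

Write $p=R\sqrt V\,\theta$ with $\theta\sim\sigma_1$ independent of $V$. Then $\mathbb EV=1$ and $V\le1+4/d$, so $\mathbb E|V-1|=2\mathbb E(V-1)_+\le8/d$.

Diaconis & Freedman (1987) prove that for $k\le d-4$ the vector $\sqrt d(\theta_1,\dots,\theta_k)$ is within $2(k+3)/(d-k-3)$ of $\mathcal N(0,\mathrm{Id}_k)$ in total variation. Next,
$$\mathrm{KL}\big(\mathcal N(0,v\,\mathrm{Id}_k)\,\|\,\mathcal N(0,\mathrm{Id}_k)\big)=\tfrac k2(v-1-\log v)\le\frac{k(v-1)^2}{2v}.$$
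By Pinsker's inequality for $v\ge1/4$, and trivially for $v<1/4$, these two Gaussians are within $\frac43\sqrt k\,|v-1|$. Condition on $V$ and use the triangle inequality. ∎

### B.5 Proof of Proposition 1

Let $e_k\in L_0^2(X_I)\oplus L_0^2(X_T)$ be the pair of centered $k$th coordinates of the embeddings. After a common rotation, the $e_k$ are orthogonal, with squared norms $\gamma_1\le\dots\le\gamma_d$ and $\sum\gamma_k\le2$.

The law of $p$ is rotation invariant, so $(\phi,\psi)=\sum_{j\le k}b_je_j$ satisfies $\|\phi+\psi\|_2^2=4R^2\|b\|^2/d$. Given $A$ of rank less than $k$, choose a unit vector $b$ with $A\psi=0$. Then
$$\frac{4R^2}d=\|\phi\|_2^2+\|\psi\|_2^2+2\langle\phi,(C-A)\psi\rangle\le(1+\|C-A\|)\gamma_k.$$
Hence $\gamma_k\ge4R^2/(d(1+\rho_k))$. Sum over $k$, and use $\rho_k\le\rho_1$ for the second inequality. ∎

## C Proof of Theorem 2

### C.1 Overview and proof strategy

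Let $d\ge3$. By (3) and Lemma 2, item 1 is a statement about the family $\mu_c$. Put $\epsilon=1$ if $w_0>0$ and $\epsilon=0$ otherwise. Define the *index* $m=2N+\epsilon$, so that phase $k$ means $m=k+1$. We must show that $m$ increases in unit steps.

- **(S1)** The index can change only when $F$ has one spare zero, which lies at the origin.
- **(S2)** There, the motion of the spheres is governed by a matrix $T$ with positive entries.
- **(S3)** A forward and a backward heat flow have a nonnegative pairing on every centered ball.
- **(S4)** This gives a monotonicity formula, which forces the spectral radius of $T$ below one.
- **(S5)** Hence every transition increases the index.
- **(S6)** The same steps prove item 2.

### C.2 (S1) Critical parameters

Let $Y$ contain each of $u_1,\dots,u_N$ twice and the origin $\epsilon$ times, so $|Y|=m$. Put $z=c+n$, which exceeds $u_N$. Then $F=U+P_1(u-z)$ vanishes on $Y$ and has at most $m+1$ zeros by Lemma 1(b). Its positive zeros have even order because $F\ge0$. Its zero multiset is therefore either $Y$ or
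$$X=Y+\{0\}.$$
In the second case we call $c$ *critical*. In both cases $\kappa_j:=F''(u_j)>0$ for $1\le j\le N$.

Let $Z(c)$ be the number of zeros of $F$. For $c'$ close to $c$,
$$m(c)\le m(c')\le Z(c')\le Z(c).\tag{5}$$
The first inequality follows from weak continuity of $\mu_c$. The last follows from Hurwitz's theorem, since $F$ varies continuously on compact subsets of $\mathbb C$ and its nonnegative zeros stay bounded. Thus $m$ is constant near a noncritical parameter. Near a critical one it takes only the values $m(c)$ and $m(c)+1$.

We now fix a critical $c$ and write $r_j=\sqrt{u_j}$. Sums over $j$ without a range run over the support, including $j=0$ when $\epsilon=1$.

### C.3 (S2) A positive matrix

Let $\mathcal V$ be the span of $\mathcal W(Y)$ and the constants. By Lemma 1, it has dimension $m+1$ and its nonzero elements have at most $m$ zeros. So every linear form on $\mathcal V$ is a functional on $X$.

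Fix $1\le i\le N$. Let $\ell_i$ be the functional on $X$ that extracts the coefficient of $\partial_2g(\cdot,u_i)$ from elements of $\mathcal V$. Write it as
$$\ell_i(H)=\sum_jA_{ij}H(u_j)-\sum_{j=1}^NB_{ij}H'(u_j)-B_{i0}H^{(\epsilon)}(0),\tag{6}$$
and put $\eta=\hat\ell_i$ and $Y_i=Y-\{u_i,u_i\}$.

By (1), $\eta$ vanishes on $Y_i+\{u_i\}$ and $\eta'(u_i)=1$. Since $\ell_i$ annihilates $1$, $U$ and $F$, it also annihilates $u$. Hence
$$\int\eta\,d\Lambda=\int u\,\eta\,d\Lambda=0.\tag{7}$$

**Lemma 3 (Signs).** *There is $\zeta>u_i$ such that the zero multiset of $\eta$ is $Y_i+\{u_i,\zeta\}$. Thus $\eta\ge0$ on $[u_i,\zeta]$ and $\eta\le0$ elsewhere. Moreover, $B_{ij}>0$ for $0\le j\le N$.*

*Proof.* By (7), $\eta$ changes sign at least twice. It has at most $m$ zeros, of which $m-1$ are known. So its zero multiset has the stated form, with $\zeta>0$ and $\zeta\ne u_i$.

To locate $\zeta$, choose a nonzero $\xi\in\mathcal W(X)$ that vanishes on $Y_i+\{0\}$ and has $\int\xi\,d\Lambda=0$. These are $m$ conditions in dimension $m+1$. The function $\xi$ must change sign, so it has exactly one further zero $\zeta'>0$. Normalize so that $(u-\zeta')\xi\ge0$. The functional defining $\xi$ annihilates $F$, so (1) gives
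$$w_i\xi(u_i)=\int(z-u)\xi\,d\Lambda=\int(\zeta'-u)\xi\,d\Lambda<0.$$
Hence $u_i<\zeta'$.

If $\zeta<u_i$, then $\eta/\xi$ is analytic on $[\zeta,u_i]$ and vanishes at both ends. Let $v$ be an interior critical point, with critical value $b$. The nonzero function $\eta-b\xi$ vanishes on $Y_i+\{v,v\}$, which exhausts its zeros. It therefore has constant sign, although its integral is zero. This proves $\zeta>u_i$.

Next, $B_{iN}\ne0$, since otherwise $\eta\in\mathcal W(X-\{u_N\})$ would have at most $m-1$ zeros. The asymptotics of $\Phi$ show that $\partial_1g(u_N,v)>0$ for large $v$ and that $\eta(v)\sim-B_{iN}\partial_1g(u_N,v)$. So $B_{iN}>0$.

For $0\le j<N$, choose a nonzero $G\in\mathcal W(Y_i+\{u_i,\zeta\})$ vanishing on $X-\{u_j,u_N\}$. These $m-1$ zeros are all its zeros, so we may assume $G\ge0$ on $[u_j,u_N]$. Then $G'(u_N)<0$. Also $G_j>0$, where $G_j=G'(u_j)$ for $j\ge1$ and $G_0=G^{(\epsilon)}(0)$. By (1) and (6),
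$$0=\ell_i(G)=-B_{ij}G_j-B_{iN}G'(u_N),$$
so $B_{ij}>0$. ∎

Subtracting the affine interpolant at $u_i$ and $\zeta$ and using (7), we obtain
$$\int\phi\,\eta\,d\Lambda\le0\quad\text{if }\phi\text{ is convex in }u\in(0,\infty),\tag{8}$$
whenever the integral converges. The inequality is strict for strictly convex $\phi$.

Define $T_{ij}=B_{ij}\kappa_j/w_i>0$ for $1\le i,j\le N$.

### C.4 (S3) Two heat flows

For $0<s<1$ put
$$f(u,s)=\sum_jw_jg_s(u_j,u)+u-z+ns,\qquad h(u,s)=\ell_i\big(g_{1-s}(\cdot,u)\big).$$
Then $\partial_sf=\Delta f/4$ with $f(\cdot,1)=F$, and $\partial_sh=-\Delta h/4$ with $h(\cdot,0)=\eta$.

**All zeros are simple for $0<s<1$.** By Lemma 1(b), $f(\cdot,s)$ has at most $m+1$ zeros. It has at least $m+1$ sign changes, because $P_{1-s}f(\cdot,s)=F$ has $m+1$ zeros. Similarly, $h(\cdot,s)$ has at most $m$ zeros by Lemma 1(a). It has at least $m$ sign changes, because $P_sh(\cdot,s)=\eta$.

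**Estimates near $s=1$.** Put $t=1-s\le1/2$. Differentiating the Gaussian kernel gives
$$|h|\le Ct^{-1/2}\sum_{j=1}^Ng_{2t}(u_j,\cdot)+Ct^{-\epsilon}g_{2t}(0,\cdot),\tag{9}$$
where each term bounds the contribution of the corresponding point in (6). The function $f$ is smooth in $(u,s)$ up to $s=1$, and $f'$ is bounded. Since $F$ vanishes on $X$, Taylor's formula gives, for all $u\ge0$ and $1\le j\le N$,
$$|f|\le C\big(t+(r-r_j)^2\big),\qquad|f|+r|f_r|\le C(t+u)^{\epsilon+1}.\tag{10}$$
For $\epsilon=1$, the second bound also uses $\partial_sf(0,1)=nF'(0)=0$.

**Lemma 4 (Pairing on balls).** *For all $r\ge0$ and $0<s<1$,*
$$\Psi(r,s):=\int_{\|x\|\le r}fh\,d\Lambda\ge0.$$

*Proof.* We have $\Psi(0,s)=0$ and $\Psi(\infty,s)=\ell_i(F)=0$. Also
$$\Psi_r=\omega r^{d-1}fh,\qquad\partial_s\Psi=\tfrac\omega4r^{d-1}(hf_r-fh_r).\tag{11}$$
By (9) and (10), $\int|fh|\,d\Lambda=O(\sqrt t)$ as $s\to1$. As $s\to0$, $fh\to(u-z)\eta$ in $L^1(\Lambda)$, because $\eta$ vanishes on the support of $\mu_c$. So $\Psi$ extends continuously to $[0,\infty]\times[0,1]$, and it vanishes at $s=1$. Suppose its minimum is negative.

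*The minimum is not attained in the interior.* At such a point, (11) gives $fh=0$ and $hf_r=fh_r$. Since all zeros are simple, $f$ and $h$ both vanish there, and $fh$ has a zero of order exactly two. Then $\Psi$ is strictly monotone in $r$ through the point, a contradiction.

*The minimum is not attained at $s=0$.* By Lemma 3, as $u$ grows, $\Psi(\cdot,0)$ increases until $u_i$, decreases until $\min(\zeta,z)$, increases until $\max(\zeta,z)$, and then decreases to zero. By (8),
$$\Psi(\sqrt z,0)=-\int(z-u)_+\,\eta\,d\Lambda\ge0.$$
So we must have $\zeta<z$, with the minimum at $r_*=\sqrt\zeta$. We obtain a contradiction by showing that $\partial_s\Psi(r_*,s)<0$ for small $s>0$.

If $\zeta$ is not one of the $u_j$, then at $r_*$ we have $f\to\zeta-z<0$, $f_r=O(1)$, $h\to0$ and $h_r\to\eta_r<0$. So $hf_r-fh_r<0$ for small $s$.

If $\zeta=u_j$, then $\eta$ has a triple zero at $r_*$, with $\eta_{rrr}<0$. The equation for $h$ gives $h=O(s^2)$ and $h_r=-\frac s4\eta_{rrr}+O(s^2)$ there. Also $f\sim C's^{-1/2}$ with $C'>0$, and $f_r=O(s^{-1})$. Hence
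$$hf_r-fh_r\sim\tfrac14C'\eta_{rrr}\sqrt s<0.\qquad∎$$

### C.5 (S4) A monotonicity formula

**Lemma 5 (Contraction).** *For every $i$, $\sum_{j=1}^NT_{ij}r_j<r_i$. Consequently, $(\mathrm{Id}-T)^{-1}=\sum_{k\ge0}T^k$ exists and has positive entries.*

*Proof.* The operator $\mathcal D=\partial_r+\frac{d-1}{2r}$ is skew-symmetric with respect to $\Lambda$. Put
$$K(s)=\int h\,\mathcal Df\,d\Lambda.$$
Since $(\Delta f)_r=\Delta(f_r)-(d-1)r^{-2}f_r$, Green's identity gives
$$\frac d{ds}\int hf_r\,d\Lambda=-\frac{d-1}4\int\frac{hf_r}{r^2}\,d\Lambda.$$
By (11) and one integration by parts,
$$\frac d{ds}\int\frac{fh}r\,d\Lambda=\frac14\int\frac{hf_r-fh_r}{r^2}\,d\Lambda.$$
There are no boundary terms, because $f_r,h_r=O(r)$ at the origin and $h$ has Gaussian decay. Therefore
$$\frac{dK}{ds}=-\frac{(d-1)\omega}8\int_0^\infty r^{d-3}(fh)_r\,dr=
\begin{cases}\dfrac\omega4\,(fh)(0,s),&d=3,\\[2mm] \dfrac{3(d-1)(d-3)}8\displaystyle\int_0^\infty\frac{\Psi}{r^4}\,dr,&d\ge4.\end{cases}$$
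Both expressions are nonnegative by Lemma 4. For the first, divide $\Psi$ by $r^3$ and let $r\to0$. So $K$ is nondecreasing. We now compute its limits.

*As $s\to1$.* We have $K(s)=\ell_i(P_t\mathcal Df(\cdot,s))$. By (10), $|\mathcal Df|\le C(t+u)^{\epsilon+1}/r$. So by (9), the terms of $\ell_i$ at the origin contribute $O(\sqrt t)$.

Near a positive $u_j$, the function $\mathcal Df$ is smooth up to $s=1$, and globally it is bounded by $C(r+1/r)$. Hence $P_t\mathcal Df(\cdot,s)\to\mathcal DF$ in $C^1$ near $u_j$. Since $\mathcal DF(u_j)=0$ and $(\mathcal DF)'(u_j)=2r_j\kappa_j$,
$$K(1^-)=-2\sum_{j=1}^NB_{ij}\kappa_jr_j.$$

*As $s\to0$.* Skew-symmetry gives
$$K(s)=-\sum_jw_j\int g_s(u_j,\cdot)\,\mathcal Dh\,d\Lambda+\int h\,\mathcal D(u-z+ns)\,d\Lambda.$$
For $j\ge1$, the $j$th integral tends to $\mathcal D\eta(u_j)=2r_i\delta_{ij}$. If $w_0>0$, then $\eta(0)=0$, so $|\mathcal Dh|\le C(r+s/r)$ and the term $j=0$ tends to zero. Finally,
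$$\mathcal D(u-z)=\tfrac{d+3}2u^{1/2}-\tfrac{d-1}2z\,u^{-1/2}$$
is strictly concave in $u$. By (8), $K(0^+)>-2w_ir_i$.

Now $K(1^-)\ge K(0^+)$ gives the first claim. It says that $T$ is a strict contraction for the norm $\max_j|v_j|/r_j$, which gives the second. ∎

### C.6 (S5) Every transition increases the index

Keep $N$ and $\epsilon$ fixed. Regard the positive weights and $u_1,\dots,u_N$ as unknowns in the system
$$F(u_j)=0\text{ on the support},\qquad F'(u_j)=0\quad(1\le j\le N).\tag{12}$$
A variation of the unknowns and of $c$ changes $F$ by
$$H=\sum_j\dot w_j\,g(\cdot,u_j)+\sum_{j=1}^Nw_j\dot u_j\,\partial_2g(\cdot,u_j)-\dot c\ \in\mathcal V.$$
The linearized system says that $H$ vanishes on the support and that $H'(u_j)=-\kappa_j\dot u_j$.

If $\dot c=0$, positive semidefiniteness of the kernel $g$ gives
$$0\le\sum_j\dot w_jH(u_j)+\sum_{j=1}^Nw_j\dot u_jH'(u_j)=-\sum_{j=1}^Nw_j\kappa_j\dot u_j^2.\tag{13}$$
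So $\dot u=0$, and then $\dot w=0$ by Lemma 1(a). The implicit function theorem gives a locally unique smooth branch of solutions of (12) for $c'$ near $c$. Denote its function $F$ by $\tilde F_{c'}$.

Now take the tangent to this branch, with $\dot c=1$. Since $\ell_i(H)=w_i\dot u_i$, equation (6) reads
$$(\mathrm{Id}-T)\dot u=-H^{(\epsilon)}(0)\,(B_{i0}/w_i)_{i=1}^N.\tag{14}$$
By Lemmas 3 and 5, every $\dot u_j$ has the sign of $-H^{(\epsilon)}(0)$. We claim that
$$H^{(\epsilon)}(0)<0.\tag{15}$$
Note that $H\to-1$ at infinity, so $H$ is nonzero and has at most $m$ zeros.

- If $H^{(\epsilon)}(0)=0$, then $\dot u=0$ and $H$ vanishes on $X$. That is $m+1$ zeros.
- If $H^{(\epsilon)}(0)>0$, then $H'(u_j)>0$ for all $j\ge1$. So $H$ has a zero in each of $(0,u_1),\dots,(u_{N-1},u_N),(u_N,\infty)$, besides its $N+\epsilon$ zeros on the support. That is again $m+1$ zeros.

This proves (15).

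For $c'$ near $c$, the function $\tilde F_{c'}$ is nonnegative outside a fixed small neighborhood of the origin. Indeed, its double zeros remain nondegenerate, and $F>0$ elsewhere. Inside that neighborhood $\tilde F_{c'}^{(\epsilon+1)}>0$, because $F\ge0$ has a zero of order exactly $\epsilon+1$ at the origin. Hence the branch satisfies (2) if and only if $\tilde F_{c'}^{(\epsilon)}(0)\ge0$. By (15), this means $c'\le c$.

So the index equals $m$ just below $c$. Suppose it also equaled $m$ along a sequence $c'\downarrow c$. By weak continuity, the weights and radii of $\mu_{c'}$ would converge to those of $\mu_c$. Then $\mu_{c'}$ would lie on the branch, which is not optimal for $c'>c$. By (5), the index just above $c$ is therefore $m+1$.

Near every parameter, then, $m$ is either constant or a left-continuous upward unit step. By Theorem 1, $m=2$ exactly when $\beta(c)\le\beta_1(d)$. By (4), $m$ is unbounded. The values of $\beta(c)$ at its successive jumps are the required $\beta_k$. This proves item 1. ∎

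### C.7 (S6) The unconstrained problem

Rescale $\nu_\alpha$ and divide it by its energy. The resulting positive measure is characterized by $F:=U-1\ge0$ on $[0,\alpha]$, with equality on its support. By analyticity it has finitely many radii. It depends weakly continuously on $\alpha$, and $u_N=\alpha$ by §B.3. Define $\epsilon$, $m$ and $Y$ as before. We record the changes in each step.

*(S1).* The function $F$ vanishes on $Y-\{u_N\}$ and has at most $m$ zeros by Lemma 1(b). Its zeros in $(0,\alpha)$ have even order. Since $F\to-1$, it has an odd number of zeros in $[\alpha,\infty)$. So its zero multiset is $Y-\{u_N\}$ or, in the critical case, $X=Y-\{u_N\}+\{0\}$. Thus (5) holds with $m-1$ in place of $m$. Keep $\kappa_j=F''(u_j)$ for $j<N$, and set $\kappa_N=-F'(u_N)>0$.

*(S2).* Take $\mathcal V=\mathcal W(Y)$. In (6), the two terms at $u_N$ are replaced by one term, which we write as $+B_{iN}H(u_N)$. The zeros of $\eta$ are exactly $Y-\{u_i\}$, so $(u-u_i)\eta\ge0$. Also $\int\eta\,d\Lambda=\ell_i(1)=\ell_i(U-F)=0$.

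The zero count and the sign of $\eta$ at infinity give $B_{iN}>0$. For $j<N$, choose a nonzero $G\in\mathcal W(Y-\{u_i\})$ vanishing on $X-\{u_j,u_N\}$. It has no other zeros, so we may take $G\ge0$ on $[u_j,\infty)$. Then $G_j>0$, $G(u_N)>0$ and $0=\ell_i(G)=B_{iN}G(u_N)-B_{ij}G_j$. Hence $B_{ij}>0$.

*(S3).* Take $f=\sum_jw_jg_s(u_j,\cdot)-1$. By the same counting, $f$ has $m$ zeros and $h$ has $m-1$, all simple. At $u_N$ the first bound in (10) is not needed: $\ell_i$ contains no derivative there and $F(u_N)=0$, so this point contributes $o(1)$ to $\int|fh|\,d\Lambda$. Since $\Psi(r,0)=-\int_{\|x\|\le r}\eta\,d\Lambda\ge0$, the interior argument of Lemma 4 gives $\Psi\ge0$.

*(S4).* As $\mathcal DF(u_N)=-2r_N\kappa_N$, the formula for $K(1^-)$ is unchanged. Moreover,
$$K(0^+)=-2w_ir_i-\frac{d-1}2\int\Big(\frac1r-\frac1{r_i}\Big)\eta\,d\Lambda>-2w_ir_i.$$
So Lemma 5 holds.

*(S5).* In (12), replace $F'(u_N)=0$ by $u_N=\alpha$. Now $H$ has no constant term, and the linearized condition at $u_N$ is $H(u_N)=\kappa_N\dot u_N$. Inequality (13) with $\dot u_N=0$ gives the local branch. Equation (14) is unchanged, and $\dot u_N=1$ forces (15). Since $F'(u_N)<0$, the function along the branch is nonnegative just inside the boundary. As before, the branch is optimal exactly up to the critical parameter, where the index steps up by one.

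The first step occurs at $\alpha_c(d)$, by Theorem 5 of [A]. Finally, the comparison in §B.3, with $q$ uniform on the unit ball, shows that every weak limit of $\nu_\alpha$ as $\alpha\to\infty$ has an $L^2$ density. So $N\to\infty$, and there are infinitely many steps. This proves item 2. ∎
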